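# Ground-Free Aggregation for Satellite Federated Learning: Constellation Design and Doppler Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedMega algorithm of Shi et al. averages models over laser links inside each orbit. It routes all traffic between orbits through the ground, because inter-orbit links suffer from Doppler shift. This paper determines how much Doppler shift is unavoidable when the constellation can be designed. We consider $N$ satellites that cover the globe and follow unperturbed Kepler orbits with a common period. The footprint, link range, link duration and eccentricity bound are fixed. On circular orbits, the smallest peak range rate at which links can connect all satellites is $\Theta(N^{-2})$, and we find the sharp constant for permanent links. If eccentric orbits are allowed, it is $\Theta(N^{-3})$ for link ranges below $\sqrt{6/5}$ semi-major axes, and $\Theta(N^{-4})$ for ranges from $\sqrt{6/5}$ up to the orbit diameter. The constructions use permanent links and two terminals per satellite. The lower bounds also allow temporary links and any number of terminals. As an example, 300 satellites at 500 km altitude can form one permanent ring whose range rates stay below 8 m/s.

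## I. Introduction

Low-earth-orbit (LEO) constellations collect more sensing data than they can download. Federated edge learning (FEEL) lets them train on board and exchange models instead. The speed of training then depends on how quickly those models can be averaged.

Shi et al. [1] observe that laser inter-satellite links (ISLs) make each orbit a fast, stable ring, whereas ground-to-satellite links (GSLs) are slow and intermittent. Their algorithm, FedMega, runs several ring all-reduce operations within each orbit between two global aggregations. They exclude links between orbits, citing problems such as severe Doppler shift. Every global aggregation must therefore wait for the ground.

We ask how far this architecture can be improved. Can the same two terminals per satellite connect the whole constellation with almost no Doppler shift, and how small can that shift be?

### A. Challenges and Related Works

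*1) Challenges for Ground-Free Aggregation:* Coverage requires orbital planes with very different orientations. Satellites in such planes move quickly relative to each other. A connected network has to bridge these orientations while keeping the length of every link nearly constant.

*2) Recent Studies on ISL Networks:* Intra-orbit links were used for FEEL in [2]. Doppler shift and inter-plane connectivity have been evaluated for given constellations in [3]–[5], and [6] optimizes the hop count of regular topologies. Patterns with one satellite per plane go back to Walker and Ballard [7], [8]. The distance between two circular orbits of equal radius is also classical [8], [9].

The closest recent design known to us is the polar ring of [10], which links one satellite from each plane. Its satellites share a latitude, so it does not cover the globe at any one instant. With exactly equal phases, its range rate is of order $1/N$ by Lemma 1 below.

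*3) Recent Studies on Nearly Rigid Formations:* In the linearized equations of relative motion [11], eccentricity can compensate for inclination and keep nearby spacecraft at constant distance. The LISA formation uses this effect, and [12] reduces its residual flexing by a second-order analysis. We borrow this idea of compensation.

*4) Limitations of Existing Studies:* These works treat particular patterns or small formations. We know of no earlier Doppler lower bound over all covering constellations, and no earlier construction with the cubic or quartic rates obtained here.

### B. Contributions

All results concern two-body motion with a common period, as specified in Section II.

1. We construct covering constellations joined by a chain of permanent links. On circular orbits the range rate is $O(N^{-2})$. Eccentricities of order $1/N$ reduce it to $O(N^{-3})$.
2. We identify an exceptional separation angle, $\arccos(2/5)\approx66.4^\circ$, at which a further cancellation gives $O(N^{-4})$.
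3. We prove matching lower bounds in all three cases, including the leading constant for permanent links on circular orbits.
4. We deduce the optimal order of the number of hops in a ground-free aggregation under a given Doppler tolerance.

### C. Organization and Notations

Section II gives the model, Section III the constructions, and Section IV the lower bounds. Section V evaluates an example, and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* Bold letters denote vectors. Italic $e$ is an eccentricity, upright $\mathrm e$ is Euler's number, and $i^2=-1$. The matrices $R_1(\cdot)$ and $R_3(\cdot)$ rotate about the first and third axes. For a $2\pi$-periodic function $g$, the coefficient of $\mathrm e^{ikt}$ is $\hat g_k$. The positive constants $c,C$ may change from line to line.

## II. System Model

### A. Orbits and Links

All satellites have the same semi-major axis, which is our unit of length. Time is scaled so that the period is $2\pi$. The unit of speed is then the circular orbital speed, about 7.6 km/s at 500 km altitude. A satellite moves according to
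$$
\mathbf r(t)=(\cos E-e)\,\mathbf p+b\sin E\,\mathbf q,\qquad E-e\sin E=t+\mu,\qquad b=\sqrt{1-e^2}. \tag{1}
$$
Here $\mathbf p,\mathbf q$ are orthonormal, $\mathbf p$ points to the perigee, and $t+\mu$ is the mean anomaly. The orbit normal is $\mathbf n=\mathbf p\times\mathbf q$. We require $e\le e_{\max}$ for a fixed $e_{\max}\in[0,1)$. The circular orbits of [1] correspond to $e_{\max}=0$.

For two satellites, let $d(t)$ be their distance and $\theta\in[0,\pi]$ the angle between their normals. The first-order Doppler shift is the range rate $\dot d$ divided by the carrier wavelength.

Fix a range $D\in(0,2)$ and a duration $\tau\in(0,2\pi]$. Two satellites have a **$\nu$-link** if, on some time interval of length $\tau$, the function $d$ is at most $D$ and is $\nu$-Lipschitz. The link is **permanent** if these conditions hold at all times, which is the case $\tau=2\pi$.

### B. Coverage and Ground-Free Aggregation

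Fix a footprint radius $\psi\in(0,\pi/2)$. A constellation is **covering** if, at every time, every direction from the Earth's center is within angle $\psi$ of some satellite.

Averaging all models over $\nu$-links requires the graph of these links to be connected, whatever the protocol. We therefore study
$$
\nu_N^\star=\inf\{\nu:\ \text{some covering constellation of $N$ satellites is connected by $\nu$-links}\}.
$$
Define
$$
x_\star=\tfrac12\arccos\tfrac25,\qquad D_\star=2\sin x_\star=\sqrt{6/5},\qquad
\kappa=\begin{cases}2,&e_{\max}=0,\\ 3,&e_{\max}>0,\ D<D_\star,\\ 4,&e_{\max}>0,\ D\ge D_\star.\end{cases} \tag{2}
$$
We will show that $\nu_N^\star=\Theta(N^{-\kappa})$. Implied constants may depend on $\psi,D,\tau$ and $e_{\max}$.

## III. Low-Doppler Constellation Architecture

### A. Design Principles

Given two satellites, choose a unit vector common to their planes. In each plane, measure angles from this vector in the direction of motion. Let $\lambda_j$ be the angle of satellite $j$'s perigee plus $\mu_j$, and put $x=(\lambda_1-\lambda_2)/2$. On a circular orbit, satellite $j$ is simply at angle $t+\lambda_j$.

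**Lemma 1 (Circular Link).** *For two circular orbits, $d_{\min}=2\cos(\theta/2)|\sin x|$, and the peak range rate is*
$$
d_{\max}-d_{\min}=\frac{4\sin^2(\theta/2)}{d_{\max}+d_{\min}}, \tag{3}
$$
*unless the two motions coincide.*

*Proof.* Expanding the inner product gives the classical formula
$$
d^2=2-2\cos^2\tfrac\theta2\cos2x-2\sin^2\tfrac\theta2\cos(2t+\lambda_1+\lambda_2). \tag{4}
$$
This yields $d_{\min}$ and $d_{\max}^2-d_{\min}^2=4\sin^2(\theta/2)$. Differentiating, we find that where $d>0$,
$$
\dot d^{\,2}=d_{\max}^2+d_{\min}^2-d^2-d_{\max}^2d_{\min}^2/d^2 .
$$
The supremum is $(d_{\max}-d_{\min})^2$, approached as $d^2\to d_{\max}d_{\min}$. ∎

The lemma suggests two principles.

1. **Spread the change of plane over all links.** At a fixed link length, the range rate is quadratic in $\theta$. Many small tilts are thus better than a few large ones.
2. **Cancel the remaining oscillation.** Tilt contributes only a second harmonic to (4). A small eccentricity can contribute the opposite one.

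### B. Proposed Helical Chain

*1) Circular Chain:* For $j=0,\dots,N-1$, let
$$
\mathbf r_j^\circ(t)=R_1(j\omega)\,\big(\cos(t+2jx),\ \sin(t+2jx),\ 0\big)^\top, \tag{5}
$$
and link consecutive satellites. Each link advances by $2x$ along the orbit and tilts the plane by $\omega=O(1/N)$.

*2) Eccentric Link:* The next lemma implements the second principle.

**Lemma 2 (Cancellation).** *Let $x$ range over a compact subset of $(0,x_\star]$. For all small $\theta>0$ there are $e=O(\theta)$ and $y=\arctan(\frac12\tan x)+O(\theta^2)$ with the following property. Take two orbits of eccentricity $e$ whose normals make angle $\theta$. Put their perigees at angles $\pm(x-y)$ from the common vector, and give the satellites mean anomalies $t\pm y$. Then, uniformly in $t$ and $x$,*
$$
d=2\sin x+O(\theta^2),\qquad |\dot d|=O\big(|x-x_\star|\,\theta^3+\theta^4\big).
$$

*Proof.* See Appendix B. ∎

*3) Steering the Planes:* Put $\chi=x-y$. Give satellite $j$ eccentricity $e$, mean anomaly $t+2jy$, and the frame $U_j=(\mathbf p_j,\mathbf q_j,\mathbf n_j)$ defined by
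$$
U_0=\mathrm{Id},\qquad U_{j+1}=U_jR_3(\chi)R_1(s_j\theta)R_3(\chi),\qquad s_j\in\{-1,1\}. \tag{6}
$$
In the frame $U_jR_3(\chi)$, and after a shift of time, satellites $j+1$ and $j$ form the pair of Lemma 2. This holds for either sign $s_j$. The cancellation prescribes the axis of each tilt, so only the signs are free. They suffice to keep the chain within $O(1/N)$ of (5).

**Theorem 1 (Achievability).** *For all large $N$, there is a covering constellation whose consecutive satellites have permanent $\nu$-links with $\nu=O(N^{-\kappa})$. Its eccentricities are zero if $\kappa=2$ and $O(1/N)$ otherwise. If $\kappa=2$, one can take*
$$
\nu=(1+o(1))\frac{(\pi-2\psi)^2}{2DN^2}.
$$

*Proof.* See Appendix C. ∎

### C. Advantages of the Helical Chain

The chain needs two full-duplex terminals per satellite, as in [1]. Split a model of size $I$ into $B$ chunks. Pipeline the partial sums toward one end, and return the finished chunks in the opposite direction. With link rate $\gamma$ and delay $t_{\rm hop}$ per hop, all satellites obtain the global average in time
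$$
\Big(1+\frac{2N-3}{B}\Big)\frac I\gamma+(2N-2)\,t_{\rm hop}.
$$
Every intra-orbit aggregation of FedMega can thus be replaced by a global one. The ground is needed only to upload the initial model and download the final one.

## IV. Lower Bound Analysis

The main step is to bound the change of plane across any single link.

**Theorem 2 (Doppler Cost of a Change of Plane).** *There is $c=c(D,\tau,e_{\max})>0$ such that any two satellites with a $\nu$-link satisfy $\nu\ge c\,\theta^\kappa$.*

*Proof.* See Appendix D. ∎

The theorem covers unequal eccentricities, eccentricities that are not small, and arbitrarily short links.

**Corollary 1 (Optimal Doppler Shift).** *As $N\to\infty$,*
$$
\nu_N^\star=\Theta(N^{-\kappa}).
$$
*For circular orbits and permanent links, $N^2\nu_N^\star\to(\pi-2\psi)^2/(2D)$.*

*Proof.* The upper bounds are Theorem 1. For the lower bounds, take a spanning tree of links, and let $\theta_{\max}$ be its largest angle. Represent each edge by a shortest spherical arc between the two normals. The midpoint of a longest path in the tree gives a unit vector $\mathbf c$ within angle $(N-1)\theta_{\max}/2$ of every normal.

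Some satellite is within angle $\psi$ of $\mathbf c$. Its normal is perpendicular to its position, and hence at least $\pi/2-\psi$ away from $\mathbf c$. Therefore
$$
\theta_{\max}\ge\frac{\pi-2\psi}{N-1}.
$$
Now apply Theorem 2. For permanent circular links, (3) gives the sharper bound $\nu\ge(2/D)\sin^2(\theta_{\max}/2)$. ∎

**Remark 1.** Links between satellites with the same normal contribute nothing to this argument. A covering constellation with $M$ distinct normals therefore needs $\nu=\Omega(M^{-\kappa})$, however many satellites it has. This supports the exclusion of inter-orbit links in [1], where $M$ is small.

**Corollary 2 (Aggregation Depth).** *Let $H(\nu)$ be the least $H$ for which some covering constellation, of any size, has a satellite within $H$ hops of all others in the graph of $\nu$-links. Then $H(\nu)=\Theta(\nu^{-1/\kappa})$ as $\nu\to0$.*

*Proof.* Take $\mathbf c$ to be that satellite's normal. Coverage and Theorem 2 give $H(\nu/c)^{1/\kappa}\ge\pi/2-\psi$. Conversely, apply Theorem 1 with $N=\lceil C\nu^{-1/\kappa}\rceil$. ∎

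**Remark 2.** A link of length $D_\star$ passes at distance $\sqrt{7/10}$ from the Earth's center. It clears the surface at altitudes above about 1245 km. The quartic regime is thus geometrically possible in the upper LEO range, with links longer than 8300 km.

## V. Numerical Example

### A. Setup

We take $N=300$ and an altitude of 500 km, as in [1], and choose inclination $\iota=53^\circ$. All figures below come from closed formulas.

For circular orbits whose ascending nodes differ by $\Omega$ and whose arguments of latitude differ by $\Upsilon$, the quantities in Lemma 1 are
$$
\sin\tfrac\theta2=\sin\iota\,\big|\sin\tfrac\Omega2\big|,\qquad
d_{\min}=2\big|\cos\tfrac\Omega2\sin\tfrac\Upsilon2+\cos\iota\sin\tfrac\Omega2\cos\tfrac\Upsilon2\big|. \tag{7}
$$
We compare the six-plane Walker pattern of [1] with a closed, inclined version of (5). In the latter, satellite $j$ has node $1.2^\circ j$ and initial argument of latitude $7.2^\circ j$. This is the Walker pattern $300/300/6$. Both patterns serve a latitude band, and we do not claim that their coverage is identical.

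### B. Performance Evaluation

*1) Doppler Shift:* With six planes, every pair of satellites in different planes reaches a distance of at least 5487 km. This exceeds the line-of-sight limit of 5146 km, so no permanent inter-plane link exists. By (3), every such pair also reaches a range rate above 1.2 km/s.

In the helical ring, every link stays between 949 and 957 km long. The peak range rate is 7.7 m/s, which corresponds to 5.0 MHz at a wavelength of 1550 nm. By (7), the closest approach between any two satellites is about 107 km.

*2) Aggregation Delay:* We use the ring all-reduce parameters of [1]: a 0.5 GB model, 10 GB/s links and 10 ms per summation. We add 3.2 ms of propagation per hop. A global aggregation then takes
$$
\tfrac{299}{300}(0.05)+598(0.0132)\approx7.9\ \text{s}.
$$
This is less than the 10 s that [1] allows just for establishing a GSL.

## VI. Conclusion

For covering constellations on Kepler orbits with a common period, the Doppler shift required for ground-free aggregation decays as $N^{-2}$, $N^{-3}$ or $N^{-4}$. The exponent depends only on whether eccentricity is allowed and whether the link range reaches $\sqrt{6/5}$ semi-major axes. Two terminals per satellite attain each rate.

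The model omits oblateness, drag, pointing limits and safety distances. We expect perturbations to mask the cubic and quartic gains for large $N$, so the circular design is the one of most direct practical use. The lower-bound constants for $\kappa=3,4$ come from compactness and are not explicit.

## Appendix

### A. Preliminaries

Write a real-analytic function $\Phi$ near $0\in\mathbb C^3$ as a power series in $\mathbf z$ and $\bar{\mathbf z}$. Its **pure part** is obtained by setting $\bar{\mathbf z}=0$.

Under $\mathbf z\mapsto\mathbf z\mathrm e^{it}$, a monomial of degree $a$ in $\mathbf z$ and $a'$ in $\bar{\mathbf z}$ has frequency $a-a'$. This is d'Alembert's rule from celestial mechanics [13]. Let $g(t)$ be the degree-four Taylor polynomial of $\Phi$, evaluated at $\mathbf z\mathrm e^{it}$. For $1\le k\le4$ it follows that
$$
\hat g_k=(\text{degree-$k$ term of the pure part})+O(\|\mathbf z\|^{k+2}). \tag{8}
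$$
The remainder $\Phi(\mathbf z\mathrm e^{it})-g(t)$ and its time derivative are $O(\|\mathbf z\|^5)$.

Every real trigonometric polynomial $g$ of degree at most four satisfies
$$
\max_{1\le k\le4}|\hat g_k|\le C_\tau\max_{0\le t\le\tau}|g'(t)|, \tag{9}
$$
because both sides are norms on the finite-dimensional space of such polynomials modulo constants.

For a pair of satellites, define
$$
\varepsilon_j=\tfrac12e_j\mathrm e^{i\mu_j},\qquad \zeta=\sin\tfrac\theta2\;\mathrm e^{i(\lambda_1+\lambda_2)/2}.
$$

**Lemma 3 (Expansion of the Distance).** *For small eccentricities, $d(t)^2=F(x;\varepsilon_1\mathrm e^{it},\varepsilon_2\mathrm e^{it},\zeta\mathrm e^{it})$, where*
$$
F=|\mathrm e^{ix}W_1-\mathrm e^{-ix}W_2|^2+2|\zeta|^2\operatorname{Re}(\mathrm e^{2ix}W_1\overline{W_2})-2\operatorname{Re}(\zeta^2W_1W_2). \tag{10}
$$
*Here $W_j=W(\varepsilon_j)$, and $W$ is a convergent series in $\varepsilon,\bar\varepsilon$ with real coefficients. The pure part of $F$ is*
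$$
P=\big(\mathrm e^{ix}A(\varepsilon_1)-\mathrm e^{-ix}A(\varepsilon_2)\big)\big(\mathrm e^{-ix}B(\varepsilon_1)-\mathrm e^{ix}B(\varepsilon_2)\big)-\zeta^2A(\varepsilon_1)A(\varepsilon_2), \tag{11}
$$
*where*
$$
A(\varepsilon)=1+\varepsilon+\tfrac32\varepsilon^2+\tfrac83\varepsilon^3+\tfrac{125}{24}\varepsilon^4+\cdots,\qquad
B(\varepsilon)=1-3\varepsilon+\tfrac12\varepsilon^2+\tfrac13\varepsilon^3+\tfrac38\varepsilon^4+\cdots .
$$

*Proof.* Identify each orbital plane with $\mathbb C$, with the common vector as the real unit. If the positions are $w_1,w_2$, then
$$
d^2=|w_1-w_2|^2+4\sin^2\tfrac\theta2\,\operatorname{Im}w_1\operatorname{Im}w_2 .
$$
For one satellite, put $\varepsilon=\frac e2\mathrm e^{i(t+\mu)}$ and $\sigma=\frac e2\mathrm e^{iE}$. Kepler's equation becomes $\sigma=\varepsilon\,\mathrm e^{\sigma-\bar\sigma}$. Equation (1) becomes $w=\mathrm e^{i(t+\lambda)}W$, with
$$
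W=\frac{1+b}2\,\mathrm e^{\sigma-\bar\sigma}-2\bar\varepsilon+\frac{2\bar\sigma\bar\varepsilon}{1+b},\qquad b=\sqrt{1-4\varepsilon\bar\varepsilon}.
$$
By the implicit function theorem, $W$ is analytic in $(\varepsilon,\bar\varepsilon)$ with real coefficients. Substitution gives (10).

Setting $\bar\varepsilon=0$ gives $\bar\sigma=0$ and $\sigma=\varepsilon\mathrm e^\sigma$. The pure parts of $W$ and $\overline W$ are then $A=\mathrm e^\sigma$ and $B=\mathrm e^{-\sigma}-2\varepsilon+\varepsilon^2\mathrm e^\sigma$. Their coefficients follow from Lagrange's formula
$$
\mathrm e^{a\sigma}=1+\sum_{n\ge1}\frac{a(a+n)^{n-1}}{n!}\,\varepsilon^n .\qquad∎
$$

For $|x|<\pi/2$, put $u=\frac12\tan x$ and $v=u^2$. Introduce $\mathbf z=(m,\delta,\xi)$ and a normalized squared distance $G$ by
$$
\varepsilon_{1,2}=m\pm iu\delta,\qquad \zeta=\xi\sin x,\qquad G(x;\mathbf z)=F/\sin^2x. \tag{12}
$$
In these variables, $\mathrm e^{ix}W_1-\mathrm e^{-ix}W_2$ vanishes at $x=0$. Hence $G$ is analytic near $\mathbf z=0$, including at $x=0$, and $G(x;0)=4$. Time still acts by $\mathbf z\mapsto\mathbf z\mathrm e^{it}$, so (8) applies to $G$ uniformly on compact sets of $x$.

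**Lemma 4 (Leading Harmonics).** *Let $Q_k$ be the degree-$k$ term of the pure part of $G$. Then $Q_1=8(\delta-m)$. If $Q_1=0$, then $Q_2=(3-8v)m^2-\xi^2$. If $Q_1=Q_2=0$, then*
$$
Q_3=\big(2-\tfrac{56}3v\big)m^3,\qquad Q_4=\big(8-\tfrac{269}3v+\tfrac{28}3v^2\big)m^4 .
$$
*For $x\in[0,\pi/2)$, the coefficient in $Q_3$ vanishes only at $x=x_\star$. There $Q_4=-\frac32m^4$.*

*Proof.* Use $\mathrm e^{\pm ix}=(1\pm2iu)\cos x$ and $\sin x=2u\cos x$. The two bracketed factors in (11) are
$$
i\sin x\,(2+2m+\delta+\cdots)\quad\text{and}\quad -i\sin x\,(2-6m+3\delta+\cdots).
$$
This gives $Q_1$.

Now let $\delta=m$, and let $A_k,B_k$ be the coefficients of $A,B$. The coefficients of $m^k$ in the two parentheses are
$$
\frac{A_k}{u}\operatorname{Im}\big[(1+2iu)(1+iu)^k\big]\quad\text{and}\quad-\frac{B_k}{u}\operatorname{Im}\big[(1-2iu)(1+iu)^k\big].
$$
Through degree four, the parentheses therefore equal
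$$
2+3m+(6-3v)m^2+\tfrac83(5-7v)m^3+\tfrac{125}{12}(3-8v+v^2)m^4,
$$
$$
2-3m-vm^2-\tfrac13(1+5v)m^3-\tfrac34(1+4v-v^2)m^4 .
$$
Their product is
$$
4+(3-8v)m^2+\big(8-\tfrac{104}3v\big)m^3+\big(20-\tfrac{383}3v+\tfrac{76}3v^2\big)m^4+\cdots .
$$
From this we subtract
$$
\xi^2A(\varepsilon_1)A(\varepsilon_2)=\xi^2\big(1+2m+(4-2v)m^2+\cdots\big).
$$
This gives $Q_2$. Substituting $\xi^2=(3-8v)m^2$ gives $Q_3$ and $Q_4$. The formulas extend to $x=0$ by continuity. Finally, $v=3/28$ means $\tan^2x=3/7$, that is, $\cos2x=2/5$. ∎

The next two lemmas handle orbits that are not nearly circular. The first uses the classical pole-order argument that a nonconstant algebraic function cannot have an algebraic exponential.

**Lemma 5 (Rigidity).** *If $d(t)$ is constant, then either the two motions coincide, or both are circular and $\theta=0$.*

*Proof.* Let the constant be $d_0$, and put $z_j=\mathrm e^{iE_j}$. By (1), $\|\mathbf r_1-\mathbf r_2\|^2-d_0^2$ is a Laurent polynomial in $(z_1,z_2)$. It is not identically zero. Otherwise its mixed derivative in $E_1,E_2$ would show that every vector of one plane is perpendicular to the other plane, which is impossible in $\mathbb R^3$.

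The analytic curve $t\mapsto(z_1,z_2)$ therefore lies on an irreducible algebraic curve. On the associated compact Riemann surface, consider the meromorphic function
$$
\phi=\tfrac12e_1(z_1-z_1^{-1})-\tfrac12e_2(z_2-z_2^{-1}).
$$
Subtracting the two Kepler equations gives $\mathrm d\phi=\mathrm dz_1/z_1-\mathrm dz_2/z_2$ along an arc, and hence everywhere. The right side has at most simple poles. A pole of $\phi$ would give $\mathrm d\phi$ a pole of order at least two. Thus $\phi$ has no poles and is constant.

It follows that $E_2=E_1+a$ for a constant $a$, and that $e_1=e_2\mathrm e^{ia}$. If both eccentricities vanish, (4) gives $\theta=0$. Otherwise $e_1=e_2=e>0$ and $E_1\equiv E_2$ modulo $2\pi$. The difference of the positions then has the form
$$
(\cos E-e)\,\mathbf a+\sin E\,\mathbf a'. \tag{13}
$$
In its squared norm, the Fourier coefficient of $\cos E$ is $-2e\|\mathbf a\|^2$. Constancy forces $\mathbf a=0$, and then $\mathbf a'=0$. ∎

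**Lemma 6 (Infinitesimal Rigidity).** *Let $0<e<1$. Let $\mathbf V(t)$ be the derivative of (1) along a variation of the frame, $e$ and $\mu$. If $\|\mathbf V(t)\|$ is constant, then the variation is zero.*

*Proof.* Let the frame have angular velocity $\boldsymbol\Omega$, and let $e',\mu'$ be the other two derivatives. Then
$$
\mathbf V=\mathbf Y+\frac{\mu'+e'\sin E}{1-e\cos E}\,\mathbf r_E,\qquad
\mathbf Y=\boldsymbol\Omega\times\mathbf r-e'\Big(\mathbf p+\frac eb\sin E\,\mathbf q\Big),
$$
where $\mathbf r_E=-\sin E\,\mathbf p+b\cos E\,\mathbf q$. Direct calculation gives
$$
\|\mathbf r_E\|^2=1-e^2\cos^2E,\qquad
\mathbf Y\cdot\mathbf r_E=(1-e\cos E)(b\,\boldsymbol\Omega\cdot\mathbf n+e'\sin E).
$$
Thus $\|\mathbf V\|^2$ is a trigonometric polynomial in $E$ plus
$$
(\mu'+e'\sin E)^2\,\frac{1+e\cos E}{1-e\cos E}.
$$
If the sum is constant, this term has no pole at a complex $E$ with $\cos E=1/e$. There $\sin E$ is nonzero and purely imaginary, so $\mu'=e'=0$.

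Now $\mathbf V$ has the form (13), with $\mathbf a=\boldsymbol\Omega\times\mathbf p$ and $\mathbf a'=b\,\boldsymbol\Omega\times\mathbf q$. Both vanish as before, so $\boldsymbol\Omega=0$. ∎

### B. Proof of Lemma 2

Since $x\le x_\star$, we have $3-8v>0$. In (12), take
$$
\xi=\frac{\sin(\theta/2)}{\sin x},\qquad m=\frac{\xi}{\sqrt{3-8v}},
$$
and take $\delta$ real. Then $m=\Theta(\theta)$.

For real $\mathbf z$, we have $\varepsilon_2=\bar\varepsilon_1$ and $\zeta\in\mathbb R$. Expression (10) is invariant under $(\varepsilon_1,\varepsilon_2,\zeta)\mapsto(\bar\varepsilon_2,\bar\varepsilon_1,\bar\zeta)$. So $G(x;\mathbf z\mathrm e^{it})$ is even in $t$ for every small real $\mathbf z$. The same holds for its Taylor polynomial $g$, and all $\hat g_k$ are real.

By (8), $\hat g_1=8(\delta-m)+O(\|\mathbf z\|^3)$. The intermediate value theorem gives $\delta=m+O(m^3)$ with $\hat g_1=0$. For this $\delta$, Lemma 4 and (8) give
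$$
\hat g_2=O(m^4),\qquad \hat g_3=\big(2-\tfrac{56}3v\big)m^3+O(m^5),\qquad \hat g_4=O(m^4).
$$
Also $\hat g_0=4+O(m^2)$ and $2-\frac{56}3v=O(|x-x_\star|)$. Since $d=\sin x\sqrt G$, both estimates of the lemma follow.

This pair has equal eccentricities $e=2|m+iu\delta|$ and mean anomalies $t\pm y$, where $y=\arg(m+iu\delta)=\arctan u+O(m^2)$. It has $\lambda_{1,2}=\pm x$, so the perigees are at $\pm(x-y)$. ∎

### C. Proof of Theorem 1

*1) Density of the Chain (5).* Let $\omega=\Omega_0/N$ with $0<\Omega_0\le\pi$, and let $x\to x_0$ with $x_0/\pi$ irrational. Consider the set
$$
\mathcal S=\{R_1(\Omega)(\cos s,\sin s,0)^\top:\ 0\le\Omega\le\Omega_0,\ s\in\mathbb R\}.
$$
Given $\eta>0$, choose $J$ so that any $J$ consecutive multiples of $2x_0$ are $\eta$-dense modulo $2\pi$. For a point of $\mathcal S$ with parameter $\Omega$, take $J$ consecutive indices with $|j\omega-\Omega|\le J\omega$. At any time, one of these satellites is within angle $\eta+2J|x-x_0|+J\omega$ of the point.

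The chain thus becomes dense in $\mathcal S$, uniformly in time. Moreover, every direction is within $(\pi-\Omega_0)/2$ of $\mathcal S$.

*2) The Case $\kappa=2$.* Fix $\psi'\in(0,\psi)$ and take $\Omega_0=\pi-2\psi'$. Fix $x\in(0,\pi/2)$ with $x/\pi$ irrational and $2\sin x<D$. For large $N$, the chain is covering and its links are shorter than $D$. By Lemma 1, its range rate is $(1+o(1))\omega^2/(4\sin x)$. Letting $\psi'\uparrow\psi$ and $2\sin x\uparrow D$ sufficiently slowly gives the claim.

*3) The Cases $\kappa=3,4$.* For $\kappa=3$, fix $x=x_0$ as above. For $\kappa=4$, take $x=x_\star-1/N$ and $x_0=x_\star$. The ratio $x_\star/\pi$ is irrational, because $2\cos2x_\star=4/5$ is not an algebraic integer.

Use the chain (6) with $\theta=2\pi/N$. By Lemma 2, for large $N$ its links are shorter than $D$, its range rates are $O(N^{-\kappa})$, and $e=O(1/N)\le e_{\max}$. It remains to choose signs that give coverage.

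Put $V_j=U_jR_3(-2j\chi)$. Let $[\mathbf a]$ be the matrix of the map $\mathbf w\mapsto\mathbf a\times\mathbf w$. Then
$$
V_{j+1}=V_j\exp(s_j\theta[\boldsymbol\ell_j]),\qquad \boldsymbol\ell_j=\big(\cos((2j+1)\chi),\ \sin((2j+1)\chi),\ 0\big)^\top,
$$
and
$$
\mathbf r_j(t)=V_j\big(\cos(t+2jx),\ \sin(t+2jx),\ 0\big)^\top+O(1/N). \tag{14}
$$
The angle $\chi$ tends to a limit in $(0,\pi/2)$. With $c_j=\cos((2j+1)\chi)$, summing a geometric series gives
$$
\sum_{l<j}c_l\boldsymbol\ell_l=(j/2,0,0)^\top+O(1).
$$

We round the $c_l$ to signs by the argument of Bárány and Grinberg [14]. Introduce the coefficients one at a time. Whenever three of them lie in $(-1,1)$, move them along a linear dependence among their three coplanar vectors until one reaches $\pm1$. Coefficients equal to $\pm1$ are never changed again. At the end, round the remaining ones arbitrarily.

Just after the first $j$ coefficients have been processed, their weighted sum still has its original value. At most two of them change later. Hence $\|\sum_{l<j}(s_l-c_l)\boldsymbol\ell_l\|\le4$ for every $j$.

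With $\omega=\theta/2=\pi/N$, we obtain
$$
\mathbf a_j:=\theta\sum_{l<j}s_l\boldsymbol\ell_l-(j\omega,0,0)^\top=O(1/N).
$$
The rotations $\widetilde V_j=V_j\exp(-[\mathbf a_j])$ satisfy
$$
\widetilde V_j^{-1}\widetilde V_{j+1}=\exp([\mathbf a_j])\exp(s_j\theta[\boldsymbol\ell_j])\exp(-[\mathbf a_{j+1}])=R_1(\omega)+O(N^{-2}).
$$
Errors in a product of rotations at most add in operator norm. So $V_j=R_1(j\omega)+O(1/N)$, and (14) gives $\mathbf r_j=\mathbf r_j^\circ+O(1/N)$. Step 1 with $\Omega_0=\pi$ proves coverage. ∎

### D. Proof of Theorem 2

Shift time so that the link exists on $[0,\tau]$. On this interval, $|(d^2)'|\le2d\nu$.

If $\kappa=2$, equation (4) gives
$$
2D\nu\ge4\sin^2(\theta/2)\,\sin(\min\{\tau,\pi/2\}),
$$
which proves the claim.

Now let $\kappa\in\{3,4\}$ and suppose the theorem fails. Then there is a sequence of linked pairs with $\theta>0$ and $\nu=o(\theta^\kappa)$. By compactness, we may assume that their frames, eccentricities and phases converge. The limiting distance is constant on $[0,\tau]$. Its square is analytic, so it is constant everywhere and Lemma 5 applies.

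*1) The Limit Is Circular.* Otherwise both satellites converge to one motion with $e>0$, which determines its parameters uniquely. Let $\rho>0$ be the distance between their parameter vectors in a local chart. Then $\theta=O(\rho)$, so $\nu/\rho\to0$.

Along a subsequence, $(\mathbf r_1-\mathbf r_2)/\rho$ converges uniformly to the derivative $\mathbf V$ along a unit variation. Its norm is constant on $[0,\tau]$, and hence everywhere by analyticity. This contradicts Lemma 6.

Therefore $\varepsilon_1,\varepsilon_2,\zeta\to0$. By choosing the $\lambda_j$ modulo $2\pi$ and exchanging the satellites if necessary, assume $x\in[0,\pi/2]$ and $x\to x_0$. Since $2\sin x_0\le D<2$, we have $x_0<\pi/2$. Write
$$
\varepsilon_{1,2}=m\pm h,\qquad \varrho=|h|+|\zeta|,
$$
and note that $\theta\le\pi|\zeta|$. After passing to a subsequence, either $\varrho=o(x)$ or $x=O(\varrho)$.

*2) The Case $\varrho=o(x)$.* Here the variables $\mathbf z$ of (12) tend to zero. At $x_0$, the polynomials $Q_1,\dots,Q_\kappa$ have no common zero except the origin. This follows from Lemma 4, because $x_0=x_\star$ is possible only when $\kappa=4$.

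By homogeneity, continuity in $x$ and compactness of the unit sphere, every sufficiently late pair has an index $k\le\kappa$ with $|Q_k|\ge c\|\mathbf z\|^k$. For this index, (8) gives $|\hat g_k|\ge c\|\mathbf z\|^\kappa$.

On the other hand, $d=O(\sin x)$, so (9) gives
$$
|\hat g_k|\le C\big(\nu/\sin x+\|\mathbf z\|^5\big).
$$
Since $\kappa<5$ and $\|\mathbf z\|\ge|\zeta|/\sin x$, we conclude that
$$
\nu\ge c\sin x\,\|\mathbf z\|^\kappa\ge c\,|\zeta|^\kappa .
$$
This contradicts $\nu=o(\theta^\kappa)$.

*3) The Case $x=O(\varrho)$.* This case includes short links of the LISA type. Expand $F$ jointly in $x,m,h,\zeta$ and the conjugate variables. By (10), $F$ is invariant under $(x,h)\mapsto(-x,-h)$ and under $\zeta\mapsto-\zeta$. It vanishes when $x=h=\zeta=0$. Every monomial therefore has positive even degree in $(x,h,\zeta)$, counting conjugates. In particular, $d=O(\varrho)$.

Let $g(t)$ now be the Taylor polynomial of total degree four, evaluated along the motion. The remainder has time derivative $O(\varrho^2(\varrho+|m|)^3)$. Since $\nu=o(\varrho^3)$, inequality (9) gives
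$$
|\hat g_k|\le o(\varrho^4)+O(\varrho^2|m|^3),\qquad 1\le k\le4. \tag{15}
$$

We next compute these coefficients. At $x=0$, the factors in (11) are
$$
\begin{aligned}
A(\varepsilon_1)-A(\varepsilon_2)&=2h+6mh+\tfrac{16}3h^3+16m^2h+\cdots,\\
B(\varepsilon_1)-B(\varepsilon_2)&=-6h+2mh+\tfrac23h^3+2m^2h+\cdots,\\
A(\varepsilon_1)A(\varepsilon_2)&=1+2m+4m^2+2h^2+\cdots .
\end{aligned}
$$
The coefficient of $xh$ in (11) is $-16i$. A monomial of $g$ with frequency three is a pure cubic times $1$ or $x$. A monomial with frequency four is a pure quartic. Together with the parity of $F$, these facts give
$$
\begin{aligned}
\hat g_1&=-16ixh+o(\varrho^2),\\
\hat g_2&=-12h^2-\zeta^2+o(\varrho^2),\\
\hat g_3&=-m(32h^2+2\zeta^2)+O(x\varrho^3+x\varrho|m|^2),\\
\hat g_4&=-\tfrac{92}3h^4-2h^2\zeta^2+O(\varrho^2|m|^2).
\end{aligned}
$$
We compare each with (15).

- The second harmonic gives $\zeta^2=-12h^2+o(\varrho^2)$, so $|h|=\Theta(\varrho)$.
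- The first then gives $x=o(\varrho)$.
- The third gives $|m|\varrho^2\le o(\varrho^4)+o(|m|\varrho^2)$, so $m=o(\varrho^2)$.
- The fourth is therefore $\hat g_4=-\frac{20}3h^4+o(\varrho^4)$, whereas (15) requires $\hat g_4=o(\varrho^4)$.

This contradiction completes the proof. ∎
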